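# Provable Imitation of Equilibria with One Step of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent imitation learning, one observes a group of players at equilibrium, without their rewards, and must output a joint policy from which no player wishes to deviate. Existing guarantees for large state spaces assume that the target policy lies near a known, small policy class. Viano et al. (2026) asked whether this realizability assumption can be removed in linear Markov games. We show that the answer depends on the solution concept.

From $N$ demonstrations of an *arbitrary* Markov target, we learn a policy whose correlated and coarse correlated equilibrium gaps exceed those of the target by $\tilde O(H^2C\sqrt{d/N})$. Here $H$ is the horizon, $d$ is the feature dimension, and $C$ measures how well the data cover unilateral deviations. The same rate holds for Nash equilibria of two-player zero-sum games. It is optimal in $C$, $d$ and $N$ up to logarithms, and interaction removes the need for coverage.

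The learned policy remembers the previous step, and this is necessary: every Markov learner fails, although the target is Markov. Nash equilibria of general-sum games cannot be imitated from any number of samples that is independent of the state space.

## 1 Introduction

Demonstrations often come from several agents with different interests, such as drivers at a junction or bidders in a market. A policy learned from them is useful only if the agents are willing to follow it. Matching the returns of the target is therefore not enough. The learner must also ensure that no player gains much by deviating [23, 8], and it must do so without seeing any rewards.

For large state spaces, the state of the art is the analysis of behavioral cloning (BC) in linear Markov games by Viano et al. [25]. It requires the target to be approximately log-linear in known features. This excludes some equilibria. When a game has several, the players may choose among them by an arbitrary function of the state, and no small class contains all such choices. Viano et al. pose the removal of this assumption as an open problem [25, Appendix C].

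With one agent, Nachum and Yang [18] showed that realizability is unnecessary. A low-dimensional policy *aliases* states at which the target acts differently. However, linear dynamics and rewards see a policy only through its expected features, and these are matched wherever the gradient of the log-linear BC loss vanishes. A gradient, which can be estimated from demonstrations, thus certifies performance even when the target itself cannot be learned.

In this work, we use this idea to settle the multi-agent question. There are two obstacles.

First, the value of a best response is not linear in the policy, and for the target it cannot be estimated from one action per state. It is convex, however. We show that a BC gradient, with the best response's payoff as the feature, bounds it in the direction we need.

Second, a deviator can steer the game toward one part of an aliased set of states, so matching on average is not enough. We match conditionally on the previous feature vector, and we let the learned policy remember that vector.

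The resulting policy preserves correlated and coarse correlated equilibria of any linear Markov game, and Nash equilibria of two-player zero-sum games. Its sample complexity does not depend on the numbers of states and actions. To our knowledge, this is the first such guarantee without realizability. We also show that its qualifications are needed. One cannot drop the memory, weaken the coverage to states alone, or obtain general-sum Nash equilibria. A polynomial-time learner would give a polynomial-time algorithm for learning decision trees.

## 2 Related Work

Tang et al. [23] separated the matching of values from the matching of incentives. Freihaut et al. [8, 9] showed in tabular games that offline imitation needs coverage of deviations, and that interaction avoids this need. The closest work to ours is that of Viano et al. [25], who extend both the offline and the interactive guarantees to linear games under realizability. We use the joint-feature model of Xie et al. [29], and a coverage coefficient of the kind used in offline learning of games *with* rewards [3, 31]. This coefficient is not the one in [25], so we do not claim to improve their offline bound when realizability holds.

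Single-agent imitation without realizability goes back to apprenticeship learning, which assumes known dynamics [1, 22]. Offline guarantees were given for linear dynamics by Nachum and Yang [18], and under $Q^\pi$-realizability by Moulin et al. [17]. These results concern the return of the learned policy and do not control deviations from it. For one-shot games with linear utilities, Waugh et al. [28] proposed the goal we adopt: to have no more regret than the demonstrations, for every utility at once. They treat a fixed list of deviations, whereas a deviator here may use any function of the state and also changes which states occur.

Our algorithm combines known tools. Multiplicative weights over candidate rewards is due to Syed and Schapire [22], with a one-pass version by Joshi et al. [14]. Choosing a prediction that passes a mixture of tests for every outcome is the principle of approachability and defensive forecasting [2, 26]. Testing a predictor against its own best responses appears in decision calibration and loss outcome indistinguishability [30, 11], and calibration was linked to correlated equilibria in [7]. Least-squares reweighting is standard in off-policy evaluation [5], as are elliptical bonuses in linear MDPs [13].

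## 3 Background

**Game Notation.** A Markov game has $m$ players, horizon $H$, a finite but arbitrarily large state space $S$, a finite joint action space $A=A_1\times\dots\times A_m$, and an initial distribution $\rho$. It is *linear* if, for a known map $\phi:S\times A\to\mathbb R^d$ with $\|\phi\|\le1$, the transitions at each step $h<H$ satisfy

$$P_h(s'|s,a)=\phi(s,a)^\top\mu_h(s'),\qquad \Big\|\sum_{s'}f(s')\mu_h(s')\Big\|\le\sqrt d\,\|f\|_\infty\ \text{ for all } f.$$

A reward $r=(r_h)_{h\le H}$ is *admissible* if $r_h=\phi^\top\xi_h\in[-1,1]$ with $\|\xi_h\|\le\sqrt d$. Each player $i$ has an admissible reward $r^i$. The learner does not know $\rho$, $\mu$ or the rewards.

We write $x_h$ for the feature of the state and the joint action played at step $h$, and $X_h$ for the range of $\phi$. To treat the first step like the others, set $x_0:=e_1$, $X_0:=\{e_1\}$ and $\mu_0(s):=\rho(s)e_1$. For $x\in X_h$, let

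$$P_hf(x):=\sum_s x^\top\mu_h(s)f(s).$$

A *policy* maps the current state and the past states and joint actions to a distribution on $A$. At each step a *recommendation* is drawn afresh from this distribution. The policy is *product* if the distribution is always a product over players, and *Markov* if it depends only on $(h,s_h)$. It has *one step of memory* if it depends only on $(h,s_h,x_{h-1})$. We write $J(\pi,r)$ for the expected total reward when all recommendations are followed.

**Deviations.** A *deviation class* is a nonempty set $\Psi$ of maps $A\to A$. At each step, a $\Psi$-deviation chooses some $\psi\in\Psi$, given the past and the current state. The recommendation $a$ is then drawn, and $\psi(a)$ is played. Let $\mathrm{Val}(\pi,\Psi,r)$ be the largest expected total reward of a $\Psi$-deviation from $\pi$. We use three kinds of classes:

- $\Psi_0$ contains only the identity, so $\mathrm{Val}(\pi,\Psi_0,r)=J(\pi,r)$.
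- $\Psi_i^{\rm CCE}$ contains the maps that replace $a_i$ by a constant.
- $\Psi_i^{\rm CE}$ contains the maps that replace $a_i$ by a function of $a_i$.

**Learning Goal.** The coarse correlated and correlated equilibrium gaps are

$$\mathrm{Gap}_{\bullet}(\pi):=\max_i\big[\mathrm{Val}(\pi,\Psi_i^{\bullet},r^i)-J(\pi,r^i)\big],\qquad \bullet\in\{\mathrm{CCE},\mathrm{CE}\}.$$

For a product policy, $\mathrm{Gap}_{\rm CCE}$ is the *Nash gap*. The *target* $\pi_*$ is any Markov policy, and we seek a policy whose gap is not much larger than the target's.

**Data.** The learner receives $N$ i.i.d. episodes, with $N$ even. Each step records the state $s_h$, one fresh sample $a_h\sim\pi_{*,h}(s_h)$, and the joint action played. In the *offline* setting the action played is $a_h$. In the *interactive* setting the learner chooses the actions played, and it may adapt them across episodes.

For i.i.d. data of either kind, let $\Sigma_h:=\mathbb E[x_hx_h^\top]$ and $\|x\|_h:=\|x\|_{(\Sigma_h+I/N)^{-1}}$, where $\|x\|_M^2:=x^\top Mx$. The *coverage* of a class $\Psi$ is

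$$C_\Psi:=\max_{\Psi\text{-deviations from }\pi_*}\ \frac1H\sum_{h=0}^{H-1}\mathbb E\|x_h\|_h .$$

This involves only deviations from the target, and not deviations from the learned policy.

**Behavioral Cloning (BC).** For a Markov policy $\pi$, define

$$G_h(\pi):=\mathbb E_{\pi_*}\Big[\sum_a\pi_h(a|s_h)\phi(s_h,a)-\phi(s_h,a_h)\Big]. \tag{1}$$

When $\pi_h$ is log-linear in $\phi$, this is the gradient of its log loss. The following is a finite-horizon form of the argument in [18, Theorem 3].

**Lemma 1.** *For every Markov $\pi$ and admissible $r$, we have $|J(\pi,r)-J(\pi_*,r)|\le H\sqrt d\sum_h\|G_h(\pi)\|$.*

*All proofs are in Appendices B–D.*

## 4 Imitating Equilibria with Performance Bounds

Lemma 1 controls the class $\Psi_0$. We now give bounds for arbitrary deviation classes. The learner that attains them is described in Section 5.

### 4.1 General Deviations

Fix a finite list $\mathfrak D$ of deviation classes and $\delta\in(0,1)$. For a sufficiently large absolute constant $c$, let

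$$D:=c\,\big(d\log(2dHN/\delta)+\log|\mathfrak D|\big).$$

**Theorem 2.** *For any linear Markov game and any Markov target, Algorithm 1 outputs a policy $\hat\pi$ with one step of memory such that the following holds with probability at least $1-\delta$. For all $\Psi\in\mathfrak D$ and all admissible $r$,*

$$\mathrm{Val}(\hat\pi,\Psi,r)-\mathrm{Val}(\pi_*,\Psi,r)\le\max\ \sum_{h=0}^{H-1}\mathbb E\min\Big\{2H,\ 160H\sqrt{\tfrac DN}\,\|x_h\|_h\Big\}\le160H^2C_\Psi\sqrt{\tfrac DN},$$

*where the maximum is over $\Psi$-deviations from $\pi_*$.*

*Proof in Appendix B.2.*

The policies $\hat\pi$ and $\pi_*$ may be far apart at every state. Nevertheless, whatever the rewards are, a deviator does little better against $\hat\pi$ than against $\pi_*$.

**Remark (Coalitions).** The list $\mathfrak D$ may contain one class for each of the $2^m$ coalitions of players. This adds only $O(m)$ to $D$.

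### 4.2 Equilibria

**Corollary 3.** *Fix $\bullet\in\{\mathrm{CCE},\mathrm{CE}\}$ and take $\mathfrak D=\{\Psi_0,\Psi_1^\bullet,\dots,\Psi_m^\bullet\}$. Let $C:=\max_{\Psi\in\mathfrak D}C_\Psi$ and $\epsilon:=320H^2C\sqrt{D/N}$. With probability at least $1-\delta$,*

$$\mathrm{Gap}_\bullet(\hat\pi)\le\mathrm{Gap}_\bullet(\pi_*)+\epsilon .$$

*If the game is two-player zero-sum and $\bullet=\mathrm{CCE}$, then the policy that plays the product of the two marginals of $\hat\pi$ at each step has Nash gap at most $2\,\mathrm{Gap}_{\rm CCE}(\pi_*)+\epsilon$.*

*Proof in Appendix B.3.*

### 4.3 Sample Efficiency

By Corollary 3, $\tilde O(dH^4C^2/\epsilon^2)$ episodes suffice. At fixed horizon this is optimal up to logarithms.

**Theorem 4.** *There is an absolute constant $c'>0$ with the following property. For all $d\ge6$, $C\ge2$ and $N$, and every offline learner, there is a two-player zero-sum linear game with $H=2$ and an exact Nash target such that $C_\Psi\le C$ for every $\Psi$, and*

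$$\mathbb E\,\mathrm{Gap}_{\rm CCE}(\hat\pi)\ge c'\min\{1,\ C\sqrt{d/N}\}.$$

*Proof in Appendix C.1.*

With interaction, the learner can create the coverage it needs.

**Theorem 5.** *In the interactive setting, for any linear Markov game, any Markov target and any $\epsilon\in(0,1)$, the conclusions of Corollary 3 can be attained with $\tilde O(d^3H^6/\epsilon^2)$ episodes in total. No coverage assumption is needed.*

*Proof in Appendix C.2.*

### 4.4 Comparison to Behavioral Cloning

Under realizability, BC recovers the target's action distribution at the states that the data cover. It can then output a Markov policy, and a product policy if the target is one. Without realizability, each of these conveniences is lost.

**Theorem 6.** *For every $N$ and every offline learner of the type stated, there is a two-player linear game with an exact Nash target as follows.*

1. *(Memory is necessary.) If the learner outputs a Markov policy, then $\mathbb E\,\mathrm{Gap}_{\rm CCE}(\hat\pi)\ge1/2$ in a game with $d=H=2$ and $C_\Psi\le\sqrt2$ for all $\Psi$.*
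2. *(Covering states is not enough.) If the learner outputs any policy, then $\mathbb E\,\mathrm{Gap}_{\rm CCE}(\hat\pi)\ge1/4$ in a game with $d=H=2$ in which no policy visits any state with more than twice the target's probability.*
3. *(General-sum Nash equilibria cannot be imitated.) If the learner outputs a product policy, then its expected Nash gap is at least an absolute positive constant in a game with $H=1$, $d=25$ and $C_\Psi\le1$ for all $\Psi$.*

*Parts 1 and 3 also hold for interactive learners.*

*Proof in Appendix D.1.*

The example for part 1 shows why aliasing does harm in games. Player 1 picks a sign, and one sign carries a bonus. The next state records the sign in a way that the features do not reveal. Player 2 reads the sign from the state and cancels the bonus, so player 1 is indifferent. A Markov learner averages the two responses of player 2. This preserves both returns, as Lemma 1 promises, but player 1 can now keep the bonus.

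The equilibrium here rests on a part of the state that is not payoff-relevant in the sense of Maskin and Tirole [16]. The learner cannot decode that part of the state, but it can remember the action that produced it.

## 5 Learning the Policy

We split the episodes into two halves of size $n:=N/2$, and set $\eta:=\sqrt{D/n}$ and $\lambda:=\eta^2/d$. We assume $\eta\le1$. Otherwise the $h=0$ term in Theorem 2 equals $2H$, and any output will do. A *net* of a bounded set means a maximal $1/N$-separated subset in Euclidean norm. We write $\mathrm{clip}_R$ for projection onto $[-R,R]$.

### 5.1 Convex Tests

Let $\hat\Sigma_h$ be the average of $x_hx_h^\top$ over the first half of the data. Define

$$\hat\Lambda_h:=\hat\Sigma_h+\lambda I,\qquad b_h(x):=80H\eta\,\|x\|_{\hat\Lambda_h^{-1}}\quad(0\le h<H),\qquad b_H:=0 .$$

A vector $w$ and a class $\Psi$ define a *test* of a distribution $p\in\Delta(A)$:

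$$F_h^{w,\Psi}(s,p):=\max_{\psi\in\Psi}\sum_ap(a)\,Q_h^w(s,\psi(a)),\qquad Q_h^w:=\mathrm{clip}_H\big(\phi^\top w+b_h(\phi)\big). \tag{2}$$

Let $\mathcal F_h$ consist of the tests with $\Psi\in\mathfrak D$ and $w$ in a net of the ball of radius $2H\sqrt d$. The bonus $b_h$ credits a deviator for reaching poorly covered features. Passing the tests therefore prevents the learned policy from making those features easier to reach than the target does.

Each test is convex in $p$. If $\ell\in\mathbb R^A$ is a subgradient at $p$, then

$$F(s,p)-F(s,\pi_{*,h}(s))\le\mathbb E_{a\sim\pi_{*,h}(s)}\big[\langle\ell,p\rangle-\ell(a)\big]. \tag{3}$$

The right side is the BC gradient (1) at state $s$, with $\ell$ as the feature. One demonstrated action gives an unbiased estimate of it. We drive these gradients down for all tests at once by multiplicative weights [10].

### 5.2 Conditioning on the Previous Step

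We need the tests at step $h+1$ to pass under the next-state distribution of each $x\in X_h$. The data may contain no transition from $x$, so we reweight the transitions that we have. Let $\mathcal V_h$ be a net of $\{v:\|v\|_{\hat\Lambda_h}\le1\}$. Let $v_h(x)\in\mathcal V_h$ be a point nearest to $\hat\Lambda_h^{-1}x/\|x\|_{\hat\Lambda_h^{-1}}$. For $v=v_h(x)$, a transition from $x'$ receives the weight

$$\omega_v(x'):=\mathrm{clip}_{1/\eta}(v^\top x').$$

These weights can be negative. They enter only the multiplicative update and are never used to mix policies, so the output is a valid policy. Appendix A gives the full algorithm.

### 5.3 Computation

Algorithm 1 enumerates nets and takes time exponential in $d$. A polynomial-time replacement would solve a long-standing problem in learning theory. For decision trees with $k$ leaves on $p$ variables, the classical distribution-free algorithm takes time $p^{O(\log k)}$ [6].

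**Theorem 7.** *Suppose that, on every two-player zero-sum linear game with $H=1$ and an exact Nash target, some offline learner attains $\mathrm{Gap}_{\rm CCE}\le\epsilon$ with probability at least $2/3$. Suppose also that both learning and sampling from its output take time $\mathrm{poly}(d,|A|,1/\epsilon)$. Then decision trees are PAC learnable in polynomial time under arbitrary distributions.*

*Proof in Appendix D.2.*

## 6 Conclusion

We have determined which equilibria of a linear Markov game can be imitated without a model of the target. Correlated, coarse correlated and two-player zero-sum Nash equilibria can be, and general-sum Nash equilibria cannot. The positive results extend the gradient certificate of [18] from linear to convex functions of the policy, and apply it conditionally on the previous step. Two questions remain open: the optimal dependence on $H$, and whether a Markov output suffices for exact Nash targets in zero-sum games.

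**Limitations.** The guarantees are statistical, and we report no experiments. Theorem 7 is evidence against polynomial time, but it does not show that exponential time is necessary. We assume known joint features and a Markov target, and the learned policy must observe the joint action played at the previous step. The impossibility results allow one target sample per visit to a state. They do not cover a learner that can query the same state repeatedly.

## A Pseudocode

**Algorithm 1: Cloning with one step of memory**

1. From the first half of the data, form the tests $\mathcal F_h$ and the nets $\mathcal V_h$ of Section 5.
2. For each $h\in\{1,\dots,H\}$ and $v\in\mathcal V_{h-1}$, let $q_1$ be uniform on $\mathcal F_h$. For $t=1,\dots,n$:
   - Apply Lemma 8 to $q_t$, using a fixed selection rule. This defines $p_t^{h,v}(s)\in\Delta(A)$ and $g_{t,F}(s,\cdot)$ at every state $s$.
   - Read $(x_{h-1}^t,s_h^t,a_h^t)$ from episode $t$ of the second half.
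   - Set $q_{t+1}(F)\propto q_t(F)\exp\{\eta\,\omega_v(x_{h-1}^t)\,g_{t,F}(s_h^t,a_h^t)\}$.
3. Return $\hat\pi_h(s,x):=\frac1n\sum_{t=1}^np_t^{h,v}(s)$, where $v=v_{h-1}(x)$.

Only the weights $q_t$ need to be stored. The distributions $p_t^{h,v}(s)$ are computed when $s$ is encountered.

## B Proofs

We use the standard bound $(1+2RN)^d$ on the size of a net of a set contained in a ball of radius $R$ [21]. Since $\lambda\ge1/N$, all our nets have $R\le\sqrt N$ or $R\le2H\sqrt d$. For $c$ large, each net and each family $\mathcal F_h$ therefore has size at most $e^{D/10}$. We also use $1/\sqrt N\le\eta\le1$ and $2/N\le\eta$.

### B.1 Foundational Lemmas

The first lemma finds a distribution whose average BC gradient is nonpositive, whichever action is demonstrated.

**Lemma 8.** *Let $q$ be a distribution on $\mathcal F_h$ with full support, and let $s\in S$. There exist $p\in\Delta(A)$ and functions $g_F(s,\cdot):A\to[-1,1]$ such that:*

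- *(i) $\sum_Fq(F)g_F(s,a)\le0$ for all $a\in A$;*
- *(ii) $F(s,p)-F(s,p')\le2H\,\mathbb E_{a\sim p'}g_F(s,a)$ for all $F\in\mathcal F_h$ and $p'\in\Delta(A)$.*

*Proof.* Write $Q_F$ and $\Psi_F$ for the function and the class that define $F$. Consider the bilinear game in which the minimizer picks $p\in\Delta(A)$, the maximizer picks $y_F\in\Delta(\Psi_F)$ for each $F$, and the payoff is

$$\sum_Fq(F)\langle\ell_F,p\rangle,\qquad \ell_F(a):=\mathbb E_{\psi\sim y_F}Q_F(s,\psi(a))\in[-H,H].$$

Take a saddle point [20], and set $g_F(s,a):=(\langle\ell_F,p\rangle-\ell_F(a))/(2H)$. Optimality of $p$ against the point mass at $a$ gives (i).

Since $q(F)>0$, each $y_F$ is a best response to $p$, so $\langle\ell_F,p\rangle=F(s,p)$. Also $\langle\ell_F,p'\rangle\le F(s,p')$ for every $p'$. Subtracting gives (ii). ∎

Next we show that the signed weights reproduce every next-state distribution.

**Lemma 9.** *With probability at least $1-\delta/2$ over the first half of the data, the following hold for all $0\le h<H$, with $\Lambda_h:=\Sigma_h+\lambda I$.*

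- *(i) $\frac12\Lambda_h\preceq\hat\Lambda_h\preceq2\Lambda_h$.*
- *(ii) Let $(x',s')$ be distributed as $(x_h,s_{h+1})$ in a fresh episode. For all $x\in X_h$ and all $f:S\to[-1,1]$, with $v=v_h(x)$,*

$$\mathbb E\,\omega_v(x')^2\le2,\qquad\Big|\mathbb E[\omega_v(x')f(s')]-\frac{P_hf(x)}{\|x\|_{\hat\Lambda_h^{-1}}}\Big|\le16\eta .$$

*Proof.* Fix $h$ and drop it from the notation. The matrix $\Lambda^{-1/2}(x'x'^\top-\Sigma)\Lambda^{-1/2}$ is centered. Its norm and the norm of its second moment are both at most $1/\lambda$. By the matrix Bernstein inequality [24], the average of $n$ copies has norm above $1/2$ with probability at most $2d\,e^{-\lambda n/10}=2d\,e^{-D/(10d)}$. Outside this event, (i) holds.

Let $U:=\{u:\|u\|\le\sqrt d,\ |u^\top x|\le1\text{ for all }x\in X\}$. We claim that, with high probability,

$$|v^\top(\hat\Sigma-\Sigma)u|\le8\eta\qquad\text{for all }u\in U\text{ and }\|v\|_\Lambda\le1. \tag{4}$$

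The left side is the difference between the empirical and the true mean of $(v^\top x')(u^\top x')$. We have $|y-\mathrm{clip}_{1/\eta}(y)|\le\eta y^2$. So replacing this function by

$$k_{v,u}(x'):=\mathrm{clip}_{1/\eta}(v^\top x')\,(u^\top x')$$

changes the difference by at most $\eta\,v^\top(\hat\Sigma+\Sigma)v\le3\eta$, using (i).

Now $|k_{v,u}|\le1/\eta$ and $\mathbb Ek_{v,u}^2\le1$. By Bernstein's inequality [4], the two means of $k_{v,u}$ differ by more than $\eta$ with probability at most $2e^{-0.3D}$. Take a union bound over nets for $v$ and $u$. Moving $(v,u)$ to the nets changes $k_{v,u}$ pointwise by at most $1/N+1/(\eta N)\le2\eta$, and so changes the difference of means by at most $4\eta$. This proves (4). The total failure probability over all $h$ is at most

$$H\big(2d\,e^{-D/(10d)}+2e^{-D/10}\big)\le\delta/2.$$

For (ii), first note that $\mathbb E\omega_v^2\le\|v\|_\Lambda^2\le2\|v\|_{\hat\Lambda}^2\le2$. Next let $u:=\sum_sf(s)\mu(s)$. Then $u\in U$ and $\mathbb E[f(s')\mid x']=u^\top x'$. Put $\tilde v:=\hat\Lambda^{-1}x/\|x\|_{\hat\Lambda^{-1}}$. We have

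$$\tilde v^\top\hat\Lambda u=\frac{Pf(x)}{\|x\|_{\hat\Lambda^{-1}}},\qquad\|\tilde v\|_\Lambda\le\sqrt2,\qquad\|\tilde v\|\le\lambda^{-1/2}.$$

By (4),

$$|\tilde v^\top\Sigma u-\tilde v^\top\hat\Lambda u|\le8\sqrt2\,\eta+\sqrt{\lambda d}\le13\eta .$$

Finally, $\tilde v^\top\Sigma u=\mathbb E[(\tilde v^\top x')f(s')]$. Replacing $\tilde v$ by $v$ costs at most $1/N\le\eta$, and clipping costs at most $\eta\,\mathbb E(v^\top x')^2\le2\eta$. ∎

Together, these lemmas show that the output passes every test conditionally on the previous step.

**Lemma 10.** *With probability at least $1-\delta$, the conclusions of Lemma 9 hold, and so does the following. For all $1\le h\le H$, $x\in X_{h-1}$, $\Psi\in\mathfrak D$ and $\|w\|\le2H\sqrt d$,*

$$\mathbb E_{s\sim x^\top\mu_{h-1}}\Big[F_h^{w,\Psi}(s,\hat\pi_h(s,x))-F_h^{w,\Psi}(s,\pi_{*,h}(s))\Big]\le b_{h-1}(x).$$

*Proof.* Condition on a first half that satisfies Lemma 9. This fixes all tests and nets. Fix $h$ and a vector $v$ in the range of $v_{h-1}$. Define

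$$Y_{t,F}:=\omega_v(x_{h-1}^t)\,g_{t,F}(s_h^t,a_h^t),\qquad\bar g_{t,F}(s):=\mathbb E_{a\sim\pi_{*,h}(s)}g_{t,F}(s,a).$$

Let $\mathbb E_t$ denote expectation given the episodes before $t$, and let $M_{t,F}:=\mathbb E_tY_{t,F}$. Those episodes determine $q_t$ and $g_{t,F}$. Hence Lemma 9 gives $\mathbb E_tY_{t,F}^2\le2$ and

$$\Big|M_{t,F}-\frac{P_{h-1}\bar g_{t,F}(x)}{\|x\|_{\hat\Lambda_{h-1}^{-1}}}\Big|\le16\eta\qquad\text{for every $x\in X_{h-1}$ with }v_{h-1}(x)=v. \tag{5}$$

By Lemma 8(i), $\sum_Fq_t(F)\bar g_{t,F}\le0$ at every state. Since $x^\top\mu_{h-1}$ is a probability distribution, (5) gives $\sum_Fq_t(F)M_{t,F}\le16\eta$.

We have $|\eta Y_{t,F}|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. The potential

$$Z_t:=\frac1{|\mathcal F_h|}\sum_F\exp\Big(\eta\sum_{j\le t}Y_{j,F}\Big)$$

therefore satisfies $\mathbb E_tZ_t\le(1+18\eta^2)Z_{t-1}$, so $\mathbb EZ_n\le e^{18D}$. By Markov's inequality, except with probability $e^{-D}$,

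$$\eta\sum_tY_{t,F}\le19D+\log|\mathcal F_h|\le20D\qquad\text{for all }F\in\mathcal F_h.$$

Similarly, $\mathbb E_te^{-\eta Y_{t,F}}\le\exp(-\eta M_{t,F}+2\eta^2)$. So for each $F$, except with probability $e^{-D}$,

$$\eta\sum_t(M_{t,F}-Y_{t,F})\le3D.$$

A union bound over $h$, $v$ and $F$ costs at most $2He^{-0.8D}\le\delta/2$. On the remaining event, $\frac1n\sum_tM_{t,F}\le23\eta$. By (5),

$$\frac1n\sum_tP_{h-1}\bar g_{t,F}(x)\le39\eta\,\|x\|_{\hat\Lambda_{h-1}^{-1}}.$$

Convexity of $F(s,\cdot)$ and Lemma 8(ii) now prove the claim for $F\in\mathcal F_h$, with right side $78H\eta\|x\|_{\hat\Lambda_{h-1}^{-1}}$.

Passing from the net to a general $w$ adds at most $2/N\le\eta$. To absorb this term, let $u:=\sum_s\mu_{h-1}(s)$. Then $u^\top x=1$ on $X_{h-1}$, so $\|u\|_{\hat\Lambda_{h-1}}^2\le1+\lambda d\le2$. Cauchy–Schwarz gives $\|x\|_{\hat\Lambda_{h-1}^{-1}}\ge1/\sqrt2$, and hence $\eta\le2H\eta\|x\|_{\hat\Lambda_{h-1}^{-1}}$. ∎

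### B.2 Proof of Theorem 2

Work on the event of Lemma 10, and fix $\Psi$ and $r$. We compare both sides with a deviator who faces the *target* and also collects the bonuses. Set $\bar W_{H+1}:=0$, read $P_H\bar W_{H+1}$ as $0$, and define

$$\bar Q_h:=\min\{H,\ r_h+P_h\bar W_{h+1}(\phi)+b_h(\phi)\},\qquad\bar W_h(s):=\max_{\psi\in\Psi}\mathbb E_{a\sim\pi_{*,h}(s)}\bar Q_h(s,\psi(a)).$$

By backward induction, $-(H-h+1)\le\bar Q_h\le H$. Thus $\bar Q_h=Q_h^{w_h}$ for

$$w_h:=\xi_h+\sum_s\bar W_{h+1}(s)\mu_h(s),\qquad\|w_h\|\le2H\sqrt d,$$

where the sum is absent for $h=H$. In particular, $\bar W_h(s)=F_h^{w_h,\Psi}(s,\pi_{*,h}(s))$.

*Deviations from the learned policy.* A deviator facing $\hat\pi$ solves a finite MDP with state $(x_{h-1},s_h)$ and action $\psi$. Let $U_h(x)$ be its optimal value given $x_{h-1}=x$, before $s_h$ is drawn. By dynamic programming [19], $U_{H+1}=0$ and

$$U_h(x)=\mathbb E_{s\sim x^\top\mu_{h-1}}\max_{\psi\in\Psi}\mathbb E_{a\sim\hat\pi_h(s,x)}\big[r_h(s,\psi(a))+U_{h+1}(\phi(s,\psi(a)))\big].$$

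We claim that $U_h\le P_{h-1}\bar W_h+b_{h-1}$. This holds at $H+1$. Suppose it holds at $h+1$. Since $r_h+U_{h+1}(\phi)\le H$, we get $r_h+U_{h+1}(\phi)\le\bar Q_h$. Lemma 10 then gives

$$U_h(x)\le\mathbb E_{s\sim x^\top\mu_{h-1}}F_h^{w_h,\Psi}(s,\hat\pi_h(s,x))\le P_{h-1}\bar W_h(x)+b_{h-1}(x),$$

which proves the claim. Since $U_1\le H$ and $\bar W_1\ge-H$,

$$\mathrm{Val}(\hat\pi,\Psi,r)=U_1(x_0)\le\mathbb E_\rho\bar W_1+\min\{2H,b_0(x_0)\}. \tag{6}$$

*Deviations from the target.* Since $r_h+P_h\bar W_{h+1}\ge-H$, we have

$$\bar Q_h\le r_h+P_h\bar W_{h+1}+\min\{2H,b_h\}.$$

Unroll this inequality along the deviation from $\pi_*$ that attains the maxima defining $\bar W$. This gives

$$\mathbb E_\rho\bar W_1\le\mathrm{Val}(\pi_*,\Psi,r)+\sum_{h=1}^{H-1}\mathbb E\min\{2H,b_h(x_h)\}. \tag{7}$$

By Lemma 9(i) and $\lambda\ge1/N$, we have $b_h(x)\le160H\sqrt{D/N}\,\|x\|_h$. Combining this with (6) and (7) proves the theorem. ∎

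### B.3 Proof of Corollary 3

Apply Theorem 2 to $(\Psi_i^\bullet,r^i)$ and to $(\Psi_0,-r^i)$. Each deviation value rises by at most $\epsilon/2$, and each return falls by at most $\epsilon/2$. This proves the first claim.

In a two-player zero-sum game the returns cancel. The two players' gains from deviating therefore sum to

$$\Gamma(\pi):=\mathrm{Val}(\pi,\Psi_1^{\rm CCE},r^1)+\mathrm{Val}(\pi,\Psi_2^{\rm CCE},r^2)\le2\,\mathrm{Gap}_{\rm CCE}(\pi). \tag{8}$$

Each term of $\Gamma$ depends only on the opponent's marginal at each history. So the product policy $\hat\pi^\times$ has $\Gamma(\hat\pi^\times)=\Gamma(\hat\pi)\le\Gamma(\pi_*)+\epsilon$. Under a product policy both gains are nonnegative, so each is at most $\Gamma(\hat\pi^\times)$. Now apply (8) to $\pi_*$. ∎

### B.4 Proof of Lemma 1

The action-value functions of $\pi$ have the form $\phi^\top w_h$ with $\|w_h\|\le H\sqrt d$. The performance difference identity [15] gives $J(\pi,r)-J(\pi_*,r)=\sum_hw_h^\top G_h(\pi)$. ∎

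## C Sample Efficiency

In this appendix and the next, we use the fact that one-hot features satisfy the norm conditions of Section 3, for any transitions and any rewards in $[-1,1]$. We prove lower bounds on average over a random instance, which implies them for some fixed instance. Where a player's action has no effect, the target plays a fixed action.

### C.1 Proof of Theorem 4

Let $k:=\lfloor(d-2)/4\rfloor\ge d/9$, $q:=1/C^2$ and $\alpha:=\min\{1/2,\sqrt{k/(6Nq)}\}$. Draw $\theta\in\{\pm1\}^k$ uniformly.

Both players have actions $\pm1$. The game starts at $s_0$, where the reward is zero. If $a_2=+1$, it moves to a uniform state $j\in[k]$. Otherwise it moves to a state $s_\perp$ with zero reward. At state $j$, player 1 receives $a_2(a_1-\theta_j\alpha)/2$ and player 2 receives its negative.

The features are one-hot. Two coordinates encode $a_2$ at $s_0$, the state $s_\perp$ reuses one of them, and $4k$ coordinates encode $(j,a)$. Any remaining coordinates are unused.

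At $s_0$, the target plays $a_2=+1$ with probability $q$. At $j$, it draws $a_1$ with mean $\theta_j\alpha$ and, independently, a uniform $a_2$. Every unilateral deviation has value zero, so the target is a Nash equilibrium. Also $\|x_0\|_0\le1$ and $\|x_1\|_1\le q^{-1/2}=C$ under every policy, so $C_\Psi\le C$.

Let $\hat a_j$ be the mean action of player 1 at $j$ under $\hat\pi$, when player 2 plays $+1$ at $s_0$. By doing so and then choosing the better sign at each $j$, player 2 earns at least $\frac1{2k}\sum_j|\hat a_j-\theta_j\alpha|$. Player 1 can secure zero by playing with mean $\theta_j\alpha$. By (8),

$$\mathrm{Gap}_{\rm CCE}(\hat\pi)\ge\frac1{4k}\sum_j|\hat a_j-\theta_j\alpha| .$$

We finish by Assouad's method [12]. Flipping $\theta_j$ changes the law of the data by a KL divergence of

$$\frac{Nq}k\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{3Nq\alpha^2}k\le\frac12 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Since $|\hat a_j-\alpha|+|\hat a_j+\alpha|\ge2\alpha$, it follows that $\mathbb E|\hat a_j-\theta_j\alpha|\ge\alpha/2$. The expected gap is therefore at least $\alpha/8$. ∎

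### C.2 Proof of Theorem 5

View the game as a linear MDP with action set $A$. We use the exploration guarantee of Wang et al. [27, Lemma 3.2]. Their algorithm runs Markov policies $\pi^1,\dots,\pi^N$ for one episode each, without rewards. Let $x_h^k$ be the features it observes, and let $B_h:=I+\sum_kx_h^kx_h^{k\top}$. With probability at least $1-\delta$, every policy $\pi$ satisfies

$$\sum_{h=1}^H\mathbb E_\pi\min\{1,\ d\|x_h\|_{B_h^{-1}}\}\le\tilde O\big(\sqrt{d^3H^4/N}\big). \tag{9}$$

Run this algorithm. Then collect $N$ new episodes, each with a policy drawn uniformly from $\pi^1,\dots,\pi^N$, and record the target's samples. Apply Algorithm 1 to the new episodes. Given the exploration phase, they are i.i.d., and $N\Sigma_h=\sum_k\mathbb E_{\pi^k}[x_hx_h^\top]$.

To compare $B_h$ with $\Sigma_h$, fix $h\ge1$ and define

$$T_k:=I+\sum_{j\le k}\mathbb E_{\pi^j}[x_hx_h^\top],\qquad y_k:=\|x_h^k\|^2_{T_k^{-1}}\in[0,1].$$

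Given the past and $\pi^k$, the mean of $y_k$ is

$$\mathrm{tr}\big(T_k^{-1}(T_k-T_{k-1})\big)\le\log\det T_k-\log\det T_{k-1}.$$

These means sum to at most $d\log(1+N)$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E\exp(\sum_ky_k)\le(1+N)^{2d}$. So with probability at least $1-\delta$, for every $h$,

$$\sum_ky_k\le2d\log(1+N)+\log(H/\delta)=\tilde O(d).$$

Since $T_N\succeq T_k\succeq I$, this implies

$$B_h\preceq\Big(1+\sum_ky_k\Big)T_N=\tilde O(d)\cdot N(\Sigma_h+I/N).$$

With $D=\tilde O(d)$, we obtain $\sqrt{D/N}\,\|x\|_h\le\tilde O(d)\|x\|_{B_h^{-1}}$.

Every deviation from $\pi_*$ is a policy of the MDP, and $\|x_0\|_0\le1$. By (9), the first bound in Theorem 2 is therefore $\tilde O(\sqrt{d^3H^6/N})$. This is at most $\epsilon/2$ for some $N=\tilde O(d^3H^6/\epsilon^2)$. The argument of Appendix B.3, with $\delta$ replaced by $\delta/3$, completes the proof. ∎

## D Impossibility Results

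### D.1 Proof of Theorem 6

Parts 1 and 2 share a construction. Both players have actions $\pm1$, and player 2 has zero reward. The initial state is $s_0$, and the states at step 2 are pairs $(j,y)\in[k]\times\{\pm1\}$. The two-dimensional one-hot feature encodes $a_1$ at $s_0$ and $a_2$ at every other state.

Draw $\tau\in\{\pm1\}^k$ and $\theta,\theta'\in\{\pm1\}$ uniformly and independently. At $(j,y)$, player 1 receives $-\theta a_2$, and the target plays $a_2=y\tau_j$. The data contain at most $N$ indices $j$. In both parts, conditionally on the data and the learner's randomness, the signs $\theta$, $\theta'$ and all unseen $\tau_j$ remain independent and uniform.

*Part 1.* Let $k=2N$. At $s_0$, player 1 receives $\theta a_1$, and the game moves to $(j,a_1\tau_j)$ with $j$ uniform. The target draws $a_1$ uniformly. Its player 2 repeats the first action of player 1, so both actions have total reward zero. The target is thus a Nash equilibrium. Also $\Sigma_1=I/2$, so $C_\Psi\le\sqrt2$.

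For a Markov output, let $\beta(j,y)\in[-1,1]$ be the mean of $a_2$ at $(j,y)$. The value of action $z$ at $s_0$ is $\theta\big(z-\frac1k\sum_j\beta(j,z\tau_j)\big)$. So action $\theta$ is better than action $-\theta$ by $2-\Delta$, where

$$\Delta:=\frac1k\sum_j\tau_j\big(\beta(j,+1)-\beta(j,-1)\big).$$

Unseen indices contribute zero in expectation, so $\mathbb E\Delta\le2N/k=1$. Always playing $\theta$ gains $2-\Delta$ times the probability that $\hat\pi$ recommends $-\theta$. Since $\theta$ is independent of $(\hat\pi,\tau)$, the expected gain is $\frac12(2-\mathbb E\Delta)\ge\frac12$.

*Part 2.* Let $k=8N$. At $s_0$, action $a_1=-1$ has reward zero and leads to a uniform pair $(j,y)$. Action $a_1=+1$ has reward $\theta'$ and leads to $(j,\theta\tau_j)$ with $j$ uniform.

The target plays $a_1=-1$ and has value zero. Deviating has value $\theta'-1\le0$, so the target is a Nash equilibrium. It visits each pair with probability $1/(2k)$, and no policy visits a pair with probability above $1/k$.

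Compare following $\hat\pi$ with the deviation that plays $a_1=\theta'$. Their expected rewards at step 1 are $0$ and $1/2$ respectively. In both cases, if $j$ is unseen, then the data, the history and the state at step 2 are jointly independent of $\theta$. The reward $-\theta a_2$ then has mean zero. The index $j$ has been seen with probability at most $N/k$. So the expected gain is at least $1/2-2N/k=1/4$.

*Part 3.* Let $H=1$, and let the state be uniform on $[N^2]$. Each player has actions $\{-2,-1,0,1,2\}$, and the one-hot feature encodes the joint action. In game I, the rewards are

$$r^1(a)=-\frac{(a_1-2a_2)^2}{36},\qquad r^2(a)=-\mathbf 1\{a_2\notin\{\pm1\}\}.$$

Draw independent uniform signs $\tau_j$. At state $j$, the target plays $a_1=\tau_j$ and draws $a_2\in\{\pm1\}$ with mean $\tau_j/2$. The best responses of player 1 are the actions nearest to $2\,\mathbb Ea_2$, so this is a Nash equilibrium. Game II and its target are obtained by exchanging the players.

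No product distribution is a Nash equilibrium of both games. In such a distribution, both players would use only the actions $\pm1$. In game I, these two actions cannot both be nearest to $2\,\mathbb Ea_2$. So $a_1$ is deterministic and $|2\,\mathbb Ea_2-a_1|\le1/2$, which gives $|\mathbb Ea_2|\le3/4$. The same argument in game II makes $a_2$ deterministic, a contradiction.

For a product distribution, add up the best-response gains of both players in both games. This sum is continuous and positive on a compact set, so it is at least an absolute constant $c_0>0$. Averaging over states shows that the two Nash gaps of any product policy sum to at least $c_0/2$.

With probability at least $1/2$, no state occurs twice in the data. On this event the demonstrated joint actions are i.i.d., with law $\frac14(1+a_1a_2/2)$ on $\{\pm1\}^2$ in both games. The output then has the same law in both games. Since Nash gaps are nonnegative, the expected gap is at least $c_0/8$ in one of them.

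The arguments for parts 1 and 3 do not depend on which actions are played during data collection, so they also apply to interactive learners. ∎

### D.2 Proof of Theorem 7

Let $f:\{0,1\}^p\to\{0,1\}$ be a decision tree with $k$ leaves and no variable repeated on a path. For a leaf $b$, let $f_b$ be its label, and let $V_b(z)$ count the literals on its path that $z$ violates. The function $V_b$ is affine in $z$.

The states are inputs $z$, drawn from the example distribution. Player 1 picks $a\in\{0,1\}$, and player 2 picks $b\in\{0,\dots,k\}$. Player 1 receives

$$r(z,a,b):=\begin{cases}(V_b(z)-1)/p&\text{if }b\ge1\text{ and }a\ne f_b,\\0&\text{otherwise,}\end{cases}$$

and player 2 receives $-r$.

This reward is linear in $\phi(z,a,b):=e_{a,b}\otimes(1,z)/\sqrt{p+1}$. The features have dimension $d=2(k+1)(p+1)$ and do not depend on $f$. The reward's parameter has $k$ nonzero blocks, each of squared norm at most $(p+1)(p^2+p)/p^2\le2(p+1)$. So $r$ is admissible.

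The target $(a,b)=(f(z),0)$ is a Nash equilibrium. Indeed $r(z,\cdot,0)=0$. Also $r(z,f(z),\cdot)\ge0$, because $z$ violates some literal of every leaf with the other label. Demonstrations of this target can be generated from labeled examples.

Suppose that the action of player 1 under $\hat\pi$ differs from $f(z)$ with probability $e$. Player 2 earns $e/p$ by naming the leaf that $z$ reaches, and player 1 can secure zero by playing $f(z)$. By (8), $e\le2p\,\mathrm{Gap}_{\rm CCE}(\hat\pi)$. Running the learner with accuracy $\epsilon/(2p)$ therefore gives, in polynomial time, a randomized hypothesis with error at most $\epsilon$. ∎
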